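\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,empheq}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\vp}{{\mathbf{p}}}
\newcommand{\vs}{{\mathbf{s}}}
\newcommand{\vv}{{\mathbf{v}}}
\newcommand{\vx}{{\mathbf{x}}}
\newcommand{\vy}{{\mathbf{y}}}
\newcommand{\vz}{{\mathbf{z}}}
\newcommand{\vA}{{\mathbf{A}}}
\newcommand{\vC}{{\mathbf{C}}}
\newcommand{\vI}{{\mathbf{I}}}
\newcommand{\vzero}{{\mathbf{0}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator*{\Min}{minimize}
\DeclarePairedDelimiter{\dotp}{\langle}{\rangle}

\title{A short proof of the improved conditions\\ for some primal-dual algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

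\begin{document}
\maketitle

\begin{abstract}
The convex function $f(\vx)+g(\vx)+h(\vA\vx)$ with smooth $f$ can be minimized by a base algorithm that is equivalent to AFBA and contains Chambolle-Pock. Li and Yan proved that this algorithm converges under a condition that lets the product of the two stepsizes approach $4/(3\|\vA\|^2)$. We give a short, self-contained proof of their theorem. A lifting of O'Connor and Vandenberghe makes $\vA\vA^\top$ a multiple of the identity without changing the iterates. The main estimate of the earlier proofs is then replaced by the triangle inequality, and convergence follows from two scalar recursions. No weighted seminorm, augmented Lyapunov function or tuned multiplier is needed. The proof also covers the larger stepsizes that appear in recent work of Dai and Yan.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the composite problem
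\begin{equation}\label{pb1}
  \Min_{\vx\in\RR^n}\ f(\vx)+g(\vx)+h(\vA\vx).
\end{equation}
Here $f$ is convex and has an $L$-Lipschitz gradient with $L>0$, the functions $g$ and $h$ are proper, closed and convex, and $\vA\in\RR^{m\times n}$ has spectral norm $\sigma$. In terms of the conjugate $h^*$ of $h$, the associated saddle-point problem is
\begin{equation}\label{pb2}
  \min_{\vx\in\RR^n}\max_{\vs\in\RR^m}\ f(\vx)+g(\vx)+\dotp{\vA\vx,\vs}-h^*(\vs),
\end{equation}
and its solutions are the pairs $(\vx^*,\vs^*)$ such that
\begin{equation}\label{kkt}
  -\nabla f(\vx^*)-\vA^\top\vs^*\in\partial g(\vx^*),\qquad \vA\vx^*\in\partial h^*(\vs^*).
\end{equation}

Splitting methods for~\eqref{pb2} include Condat-Vu~\cite{condat,vu}, Asymmetric Forward-Backward-Adjoint splitting (AFBA)~\cite{afba} and Primal-Dual Three-Operator splitting (PD3O)~\cite{pd3o}, all of which extend Chambolle-Pock~\cite{cp} to nonzero $f$. Write $r>0$ for the primal stepsize and $\lambda/r>0$ for the dual one. The original analyses of these methods need $\lambda\sigma^2\leq1$, so that $\vI-\lambda\vA\vA^\top$ is positive semidefinite. Li and Yan~\cite[Theorem 3.1]{liyan} went beyond this bound. They showed that a form of AFBA, which they call the base algorithm, converges whenever
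\begin{equation}\label{cond:LY}
  \frac{rL}{2}<\frac{4\theta-3}{2\theta-1},\qquad \theta\lambda\sigma^2\leq1\qquad\text{for some }\theta\in(3/4,1].
\end{equation}
For Chambolle-Pock this gives the tight condition $\lambda\sigma^2<4/3$.

The case $f=0$ has several other proofs. It follows from the study of linearized ADMM by He, Ma and Yuan~\cite{hemayuan}. Ma, Cai, Jiang and Han~\cite{ma} deduce it from a convergence theorem for indefinite proximal ADMM, and Banert, Upadhyaya and Giselsson~\cite{banert} use a Lyapunov inequality found with computer assistance.

For general $f$, the shortest argument known to us is that of Dai and Yan~\cite[Section 5.3.2]{daiyan}, who streamline the approach of Li and Yan on the way to an ergodic rate. Their descent inequality holds under a condition~\cite[(5.11)]{daiyan} that admits the stepsizes
\begin{equation}\label{cond}
  \frac{rL}{2}<1-\frac{1-\theta}{(2\theta-1)^2}=\frac{\theta}{2\theta-1}\cdot\frac{4\theta-3}{2\theta-1},\qquad \theta\lambda\sigma^2\leq1\qquad\text{for some }\theta\in(3/4,1].
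\end{equation}
Since $\theta\geq2\theta-1$, condition~\eqref{cond:LY} implies~\eqref{cond}.

In both~\cite{liyan} and~\cite{daiyan}, the work lies in a cross term between the primal and dual increments. It is bounded once by splitting the indefinite matrix $\vI-\lambda\vA\vA^\top$ into semidefinite parts, and once by a weighted Young inequality. The two bounds are mixed in suitable proportions, and the remainder is absorbed into a Lyapunov function that contains past increments. This leads to the question: \textit{can the relaxed condition be obtained without balancing quadratic forms?}

We show that it can. After dummy variables are appended to the problem, $\vI-\lambda\vA\vA^\top$ becomes multiplication by $1-1/\theta$. This number may be negative, but its modulus is below $1/3$. The dual increments therefore obey a contractive scalar recursion, and the cross term never appears. The lifting is due to O'Connor and Vandenberghe~\cite{ov}, who used the case $\theta=1$, where the matrix vanishes, to derive Chambolle-Pock from Douglas-Rachford splitting and PD3O from Davis-Yin splitting. Our contribution is its use with $\theta<1$ and the resulting proof. We do not claim the range~\eqref{cond} as new.

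As in~\cite{liyan}, problem~\eqref{pb2} is assumed to have a solution. We rely only on the following textbook facts. If $\varphi$ is proper, closed and convex, then so is $\varphi^*$, the subdifferential $\partial\varphi$ is monotone, and the proximal operator $\prox_\varphi$, characterized by
\[
  \vp=\prox_{\varphi}(\vz)\iff\vz-\vp\in\partial\varphi(\vp),
\]
is everywhere defined and nonexpansive~\cite{bc}. Moreover, by~\cite[Theorem 2.1.5]{nesterov},
\begin{equation}\label{coco}
  \dotp{\vx-\vy,\nabla f(\vx)-\nabla f(\vy)}\geq\frac1L\|\nabla f(\vx)-\nabla f(\vy)\|^2\qquad\text{for all }\vx,\vy\in\RR^n.
\end{equation}

Section~\ref{sec:algo} recalls the algorithm and describes the lifting. Section~\ref{sec:conv} proves convergence under~\eqref{cond} and explains where the constant $4/3$ comes from.

\section{The Base Algorithm}\label{sec:algo}
Starting from any $(\vs^0,\zeta^0)\in\RR^m\times\RR^n$, the base algorithm of~\cite{liyan} computes
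\begin{subequations}\label{algo}
\begin{empheq}[left=\empheqlfloor\ ]{align}
  \vs^{k+1}&=\prox_{\frac{\lambda}{r}h^*}\big(\tfrac{\lambda}{r}\vA\zeta^k+(\vI-\lambda\vA\vA^\top)\vs^k\big),\label{algo:a}\\
  \vx^{k+1}&=\zeta^k-r\vA^\top\vs^{k+1},\label{algo:b}\\
  \zeta^{k+1}&=\prox_{rg}\big(\vx^{k+1}-r\vA^\top\vs^{k+1}-r\nabla f(\vx^{k+1})\big)-\vx^{k+1}+\zeta^k.\label{algo:c}
\end{empheq}
\end{subequations}

\subsection{Connection with AFBA}
Following~\cite[Section 2.1]{liyan}, put $\vy^k=\zeta^k-r\vA^\top\vs^k$. Substituting this into~\eqref{algo:a} and~\eqref{algo:b}, and using $\zeta^k-\vx^{k+1}=r\vA^\top\vs^{k+1}$ in~\eqref{algo:c}, we obtain AFBA:
\begin{subequations}\label{afba}
\begin{empheq}[left=\empheqlfloor\ ]{align}
  \vs^{k+1}&=\prox_{\frac{\lambda}{r}h^*}\big(\vs^k+\tfrac{\lambda}{r}\vA\vy^k\big),\label{afba:a}\\
  \vx^{k+1}&=\vy^k-r\vA^\top(\vs^{k+1}-\vs^k),\label{afba:b}\\
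  \vy^{k+1}&=\prox_{rg}\big(\vx^{k+1}-r\vA^\top\vs^{k+1}-r\nabla f(\vx^{k+1})\big).\label{afba:c}
\end{empheq}
\end{subequations}
We work with this form from now on.

\subsection{Connection with a lifted problem}
Let $\theta>0$ and $\theta\lambda\sigma^2\leq1$. Then $\frac{1}{\theta\lambda}\vI-\vA\vA^\top$ is positive semidefinite, so it equals $\vC\vC^\top$ for some $\vC\in\RR^{m\times m}$. As in~\cite{ov}, we add a primal variable $\vz\in\RR^m$ that is constrained to vanish:
\[
  \widetilde\vA=[\,\vA\ \ \vC\,],\qquad \widetilde f(\vx,\vz)=f(\vx),\qquad
  \widetilde g(\vx,\vz)=\begin{cases}g(\vx),&\vz=\vzero,\\ +\infty,&\vz\neq\vzero.\end{cases}
\]
The data $(\widetilde f,\widetilde g,h,\widetilde\vA)$ define a problem of the form~\eqref{pb2} with the same $L$, and $\theta\lambda\widetilde\vA\widetilde\vA^\top=\vI$.

\begin{lemma}[Lifting]\label{lem:lift}
The solutions of the lifted problem are the pairs $((\vx^*,\vzero),\vs^*)$ such that $(\vx^*,\vs^*)$ solves~\eqref{pb2}. Iteration~\eqref{afba} for the lifted problem, started from $\vs^0$ and $(\vy^0,\vzero)$, generates
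\[
  \widetilde\vs^{k}=\vs^{k},\qquad \widetilde\vx^{k}=\big(\vx^{k},\,-r\vC^\top(\vs^{k}-\vs^{k-1})\big),\qquad \widetilde\vy^{k}=(\vy^{k},\vzero)\qquad(k\geq1).
\]
\end{lemma}
\begin{proof}
The set $\partial\widetilde g(\vx,\vz)$ equals $\partial g(\vx)\times\RR^m$ if $\vz=\vzero$ and is empty otherwise, so the first claim follows from~\eqref{kkt}. The second follows by induction from $\widetilde\vA(\vy,\vzero)=\vA\vy$, $\nabla\widetilde f(\vx,\vz)=(\nabla f(\vx),\vzero)$ and $\prox_{r\widetilde g}(\vx,\vz)=(\prox_{rg}(\vx),\vzero)$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Convergence under the relaxed condition}
In view of Lemma~\ref{lem:lift}, it is enough to study the case
\begin{equation}\label{iso}
  \theta\lambda\vA\vA^\top=\vI,\qquad 0<\theta\leq1.
\end{equation}
Given a solution $(\vx^*,\vs^*)$, we track the squared distance to it and the lengths of the two primal moves $\vx^k\to\vy^k\to\vx^{k+1}$:
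\[
  V_k=\|\vx^k-\vx^*\|^2+\frac{r^2}{\lambda}\|\vs^k-\vs^*\|^2,\qquad a_k=\|\vx^k-\vy^k\|,\qquad b_k=\|\vy^k-\vx^{k+1}\|.
\]
By~\eqref{afba:b} and~\eqref{iso}, the second move also measures the dual increment:
\begin{equation}\label{bk}
  b_k=\frac{r}{\sqrt{\theta\lambda}}\,\|\vs^{k+1}-\vs^k\|\qquad(k\geq0).
\end{equation}

The first lemma is the usual comparison of an iterate with a solution. Versions of this computation appear in~\cite[(21)]{liyan} and~\cite[(5.14)]{daiyan}.

\begin{lemma}[Distance]\label{lem:dist}
Under~\eqref{iso}, for every solution $(\vx^*,\vs^*)$ and every $k\geq1$,
\begin{equation}\label{ineq1}
  V_{k+1}\leq V_k-\Big(1-\frac{rL}{2}\Big)a_k^2+(1-\theta)b_k^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\vv=\nabla f(\vx^k)-\nabla f(\vx^*)$. Steps~\eqref{afba:c} and~\eqref{afba:a} provide subgradients of $g$ at $\vy^k$ and of $h^*$ at $\vs^{k+1}$. Comparing them with those in~\eqref{kkt} by monotonicity gives
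\begin{align*}
  0&\leq\dotp{\vy^k-\vx^*,\ \vx^k-\vy^k-r\vA^\top(\vs^k-\vs^*)-r\vv},\\
  0&\leq\dotp{\vs^{k+1}-\vs^*,\ r\vA(\vy^k-\vx^*)+\tfrac{r^2}{\lambda}(\vs^k-\vs^{k+1})}.
\end{align*}
Add these inequalities. By~\eqref{afba:b}, the terms containing $\vA$ sum to $\dotp{\vy^k-\vx^*,\vy^k-\vx^{k+1}}$, so
\begin{align*}
  2r\dotp{\vy^k-\vx^*,\vv}
  &\leq2\dotp{\vy^k-\vx^*,\vx^k-\vx^{k+1}}+\tfrac{2r^2}{\lambda}\dotp{\vs^{k+1}-\vs^*,\vs^k-\vs^{k+1}}\\
  &=V_k-V_{k+1}-a_k^2+b_k^2-\tfrac{r^2}{\lambda}\|\vs^{k+1}-\vs^k\|^2,
\end{align*}
as one sees by expanding the squares. By~\eqref{bk}, $\frac{r^2}{\lambda}\|\vs^{k+1}-\vs^k\|^2=\theta b_k^2$. Finally,~\eqref{coco} gives $\dotp{\vy^k-\vx^*,\vv}\geq\frac1L\|\vv\|^2-a_k\|\vv\|\geq-\frac L4a_k^2$.
\end{proof}

The second lemma controls the positive term in~\eqref{ineq1}. Like~\cite{liyan,hemayuan}, we compare two consecutive proximal steps, but under~\eqref{iso} it suffices to take norms.

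\begin{lemma}[Increments]\label{lem:inc}
Under~\eqref{iso}, for every $k\geq1$,
\begin{equation}\label{ineq2}
  \theta b_k\leq(1-\theta)b_{k-1}+a_k.
\end{equation}
\end{lemma}
\begin{proof}
Using in turn the nonexpansiveness of the proximal operator in~\eqref{afba:a}, then~\eqref{afba:b}, then~\eqref{iso},
\begin{align*}
  \|\vs^{k+1}-\vs^k\|
  &\leq\|\vs^k-\vs^{k-1}+\tfrac{\lambda}{r}\vA(\vy^k-\vy^{k-1})\|\\
  &=\|(\vI-\lambda\vA\vA^\top)(\vs^k-\vs^{k-1})+\tfrac{\lambda}{r}\vA(\vy^k-\vx^k)\|\\
  &\leq\frac{1-\theta}{\theta}\|\vs^k-\vs^{k-1}\|+\frac{\lambda}{r\sqrt{\theta\lambda}}\,a_k.
\end{align*}
Multiply by $\theta r/\sqrt{\theta\lambda}$ and apply~\eqref{bk}.
\end{proof}

It remains to feed one inequality into the other, as in the small-gain theorem~\cite{zames}, and to finish with the standard quasi-Fej\'er argument~\cite{combettes}. Both steps are written out below.

\begin{theorem}\label{thm}
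Suppose that the stepsizes satisfy~\eqref{cond:LY} or, more generally,~\eqref{cond}. Then, for any matrix $\vA$ of norm $\sigma$ and any starting point, the iterates $(\vx^k,\vs^k)$ of the base algorithm~\eqref{algo} converge to a solution of~\eqref{pb2}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lift}, we may assume~\eqref{iso}.

\emph{Summability.} Let $P_K$ and $Q_K$ be the Euclidean norms of $(a_1,\dots,a_K)$ and $(b_1,\dots,b_K)$. By~\eqref{ineq2} and the triangle inequality in $\RR^K$, we have $\theta Q_K\leq(1-\theta)(b_0+Q_K)+P_K$, and hence
\[
  (2\theta-1)Q_K\leq P_K+b_0.
\]
Summing~\eqref{ineq1} over $k=1,\dots,K$ now gives
\[
  \Big(1-\frac{rL}{2}\Big)P_K^2\leq V_1+(1-\theta)Q_K^2\leq V_1+\frac{1-\theta}{(2\theta-1)^2}(P_K+b_0)^2.
\]
Condition~\eqref{cond} says precisely that the coefficient of $P_K^2$ is larger on the left than on the right. Thus $P_K$ is bounded, and so is $Q_K$. In other words, $\sum_k(a_k^2+b_k^2)<\infty$.

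\emph{Convergence.} By~\eqref{ineq1}, whichever solution is used to define $V_k$,
\begin{equation}\label{fejer}
  V_l\leq V_k+\sum_{i\geq k}b_i^2\qquad(l\geq k\geq1).
\end{equation}
So $(\vx^k,\vs^k)$ is bounded, and some subsequence $(\vx^{k_j},\vs^{k_j})$ has a limit $(\bar\vx,\bar\vs)$. Since $a_k\to0$ and $b_k\to0$, we also have $\vy^{k_j}\to\bar\vx$ and, by~\eqref{bk}, $\vs^{k_j+1}\to\bar\vs$. By continuity,~\eqref{afba:a} and~\eqref{afba:c} yield
\[
  \bar\vs=\prox_{\frac\lambda rh^*}\big(\bar\vs+\tfrac\lambda r\vA\bar\vx\big),\qquad
  \bar\vx=\prox_{rg}\big(\bar\vx-r\vA^\top\bar\vs-r\nabla f(\bar\vx)\big),
\]
which is~\eqref{kkt}. We may therefore take $(\vx^*,\vs^*)=(\bar\vx,\bar\vs)$ in~\eqref{fejer}. Its right-hand side then tends to $0$ along $k=k_j$, so $V_l\to0$.
\end{proof}

The consequence for Chambolle-Pock is drawn as in~\cite{liyan}.

\begin{corollary}[Chambolle-Pock]\label{cor}
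Let $r>0$ and $\lambda\sigma^2<4/3$. If $f$ is affine, then $(\vx^k,\vs^k)$ converges to a solution of~\eqref{pb2}. If $f=0$, the same is true of the Chambolle-Pock iterates $(\vy^k,\vs^k)$, given by
\[
  \vs^{k+1}=\prox_{\frac\lambda rh^*}\big(\vs^k+\tfrac\lambda r\vA\vy^k\big),\qquad
  \vy^{k+1}=\prox_{rg}\big(\vy^k-r\vA^\top(2\vs^{k+1}-\vs^k)\big).
\]
\end{corollary}
\begin{proof}
Choose $\theta\in(3/4,1]$ with $\theta\lambda\sigma^2\leq1$. Every $L>0$ is a Lipschitz constant of $\nabla f$, and~\eqref{cond:LY} holds for small $L$, so Theorem~\ref{thm} applies. For $f=0$, eliminating $\vx^{k+1}$ from~\eqref{afba} gives the displayed iteration, and~\eqref{afba:b} shows that $\vy^k$ has the same limit as $\vx^k$.
\end{proof}

Table~\ref{table} lists the ingredients of the three arguments for general $f$. The one ingredient that we add is the lifting, and its matrix $\vC$ appears in none of the estimates.

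\begin{table}[!ht]
\centering
\begin{tabular}{lccc}
\hline
 & Li-Yan~\cite{liyan} & Dai-Yan~\cite{daiyan} & This paper\\
\hline\hline
Comparisons with a solution & 2 & 1 & 1\\
Bounds on the cross term & 2 & 2 & 0\\
Auxiliary matrices defining (semi)norms & 3 & 2 & 0\\
Lyapunov terms besides the distance of $(\vx^k,\vs^k)$ & 4 & 1 & 0\\
Free parameters besides $\theta$ & $\widetilde\theta$ & $\varepsilon$ & none\\
Lifting & no & no & yes\\
Stepsizes covered & \eqref{cond:LY} & \eqref{cond} & \eqref{cond}\\
\hline
\end{tabular}
\caption{Three analyses of the base algorithm. The cross term is $\dotp{\vA^\top(\vs^{k+1}-\vs^k),\vx^k-\vx^{k+1}}$.}
\label{table}
\end{table}

\subsection{Tightness of the bound $4/3$}
For affine $f$, the proof has a simple reading. By~\eqref{ineq2}, the $\ell^2$ gain from $(a_k)$ to $(b_k)$ is at most $1/(2\theta-1)$. By~\eqref{ineq1}, the gain from $(b_k)$ back to $(a_k)$ is at most $\sqrt{1-\theta}$. For $\theta\in(1/2,1]$, the product of these numbers is less than $1$ exactly when $\theta>3/4$.

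The bilinear example of~\cite[Section 3.2]{liyan} shows that neither estimate loses anything at this threshold. Take $m=n=1$, $f=g=h^*=0$, $\vA=1$ and $\lambda=4/3$, so that~\eqref{iso} holds with $\theta=3/4$. Substitution shows that
\[
  \vy^k=(-1)^k,\qquad \vx^k=\frac13(-1)^k,\qquad \vs^k=-\frac{2}{3r}(-1)^k
\]
satisfies~\eqref{afba}. This sequence does not converge, so Corollary~\ref{cor} fails at $\lambda\sigma^2=4/3$. Along it, $V_k$ is constant, $a_k=2/3$ and $b_k=4/3$. Thus~\eqref{ineq1}, read with $L=0$, and~\eqref{ineq2} both hold with equality.

\section{Conclusions}
We have reproved the convergence theorem of Li and Yan, with their Chambolle-Pock corollary, from a lifting and two scalar inequalities. The stepsize condition is the requirement that the two inequalities form a loop of gain less than one. This requirement is sharp when $f$ is affine. For general $f$, Dai and Yan~\cite[Section 6]{daiyan} show that the separate bounds $rL<2$ and $\lambda\sigma^2<4/3$ do not suffice, but we do not know whether~\eqref{cond} is the best possible condition.

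\end{document}
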